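# Kernel Principal Component Analysis on Arbitrarily Partitioned Data

Claude

*Autonomous unpublished manuscript*

## Abstract

Kernel principal component analysis needs little communication when every data point is stored whole on one server. We study the arbitrary partition model, in which $n$ points in $\mathbb R^d$ are sums of shares held by $s$ servers, so that no server can evaluate the kernel on the data. We show that a rank-$k$ approximation with constant relative error costs $\tilde\Theta(sn\sqrt k+sdk)$ bits for the Gaussian kernel and for every nonlinear polynomial kernel. Kernel subspace embeddings send at least $k$ numbers per point. Our upper bound holds for all radial kernels, whatever the bandwidth or the conditioning of the data. For Matérn kernels, the cost per point jumps from polylogarithmic to $\sqrt k$ as the smoothness passes 2.

The main tool is a compressed sensing theorem. If a feature vector lies within relative distance $\eta$ of a known $k$-dimensional subspace, then $\tilde O(k^{1/j})$ random linear measurements of the original point recover it, in polynomial time, to relative error $O(\eta^{1/j})$. This holds for every $j$ up to the degree of the kernel.

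## 1 Introduction

Kernel Principal Component Analysis (KPCA) maps data into the feature space of a kernel and finds the $k$-dimensional subspace that fits it best [Schölkopf et al., 1997]. Balcan et al. [2015] showed that for polynomial kernels, $s$ servers can do this with relative error $\epsilon$ using $\tilde O(sdk/\epsilon+s\,\mathrm{poly}(k/\epsilon))$ words. Each server sketches the feature vectors of its points, scores their importance, and sends only a few of them.

That protocol needs each point to be stored on a single server. Often it is not: different organizations hold different attributes of the same people, or the counts describing one user accumulate at many sites. The *arbitrary partition model* of Kannan et al. [2014] covers both situations by letting the data matrix be the sum of the servers' matrices. Linear PCA remains cheap in this model, because linear sketches can be added. But the feature vector of a sum is not the sum of the feature vectors. Existing methods for kernels either settle for additive error or send at least $\min(d,k)$ numbers per point.

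This paper determines the cost of KPCA in this model, up to logarithmic factors, for the standard kernels. For polynomial and Gaussian kernels, each server must exchange about $\sqrt k$ bits per point, and this is enough. The protocol decides whether a point is important using much less communication than it would take to write down the point's $k$ principal coordinates.

### 1.1 Overview of Main Results

There are $s$ servers, each linked to a coordinator. Server $i$ holds $A^i\in\mathbb R^{d\times n}$, whose entries are multiples of $1/\Delta$ in $[-\Delta,\Delta]$ for an integer $\Delta$. The data points are the columns $a_1,\dots,a_n$ of $A=\sum_iA^i$. The parties share random coins and compute locally with exact real numbers. We count the bits they send, in the worst case.

Let $\kappa$ be a kernel with feature map $\phi$, and let $\phi(A)$ have columns $\phi(a_i)$. For $0<\epsilon\le1$, all parties must learn a subspace of the following kind.

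**Definition 1** A subspace $L$ of dimension at most $k$, with orthogonal projection $P_L$, is a *$(1+\epsilon)$-approximate subspace* if
$$\|\phi(A)-P_L\phi(A)\|_F\le(1+\epsilon)\,\|\phi(A)-[\phi(A)]_k\|_F,$$
where $[\,\cdot\,]_k$ denotes the best rank-$k$ approximation.

We treat two classes of kernels.

- A *polynomial kernel* of degree $q\ge2$ is $\sum_{i=0}^q\omega_i\langle x,x'\rangle^i$, with all $\omega_i\ge0$ and $\omega_q>0$.
- A *radial kernel* is $\int e^{-t\|x-x'\|^2/2}\,d\mu(t)$, where $\mu$ is a probability measure on $[0,\infty)$ that is not concentrated at $0$. Up to scaling, these are all the nonconstant continuous functions of distance that are positive definite in every dimension [Schoenberg, 1938].

A point mass $\mu$ gives the Gaussian kernel. A density proportional to $t^{-\nu-1}e^{-c/t}$ gives the Matérn kernel of smoothness $\nu$, and $\nu=1/2$ is the Laplace kernel.

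The notation $\tilde O$ hides factors polynomial in $q$ and $\log(sndk\Delta/\epsilon)$. Except in part (b) below, these factors depend on the kernel in no other way.

**Theorem 2** For every polynomial or radial kernel, Algorithm 1 finds a $(1+\epsilon)$-approximate subspace with probability at least $0.9$, using $O(\log n)$ rounds and
$$\tilde O\big(sn\sqrt k+sdk/\epsilon^2\big)$$
bits. Moreover:

(a) For polynomial kernels, the second term can be replaced by $\tilde O(sdk/\epsilon+sk^2/\epsilon^3)$.

(b) For a fixed Matérn kernel with $\nu\le2$, the first term can be replaced by $\tilde O(sn)$.

(c) For polynomial kernels, under the promise that $\phi(A)$ has rank at most $k$, the first term can be replaced by $\tilde O(snk^{1/q})$.

Local computation takes polynomial time, given exact eigendecompositions and, for radial kernels, one-dimensional integrals against $\mu$. By part (a), passing from whole points to arbitrary shares adds only the term $sn\sqrt k$ to the bound of Balcan et al. Our second result shows that each of the first terms is necessary.

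**Theorem 3** Fix a polynomial or radial kernel. There is a constant $c$ such that the following holds whenever $s\ge2$, $k\ge c$, $n\ge2k$, $d\ge5\sqrt k$ and $\Delta\ge(snd)^c$. Every protocol that succeeds with probability $0.9$ uses $\Omega(sng+sdk)$ bits, where

(a) $g=\sqrt k$ for polynomial kernels, and for radial kernels with $\int t^{2+\gamma}d\mu<\infty$ for some $\gamma>0$;

(b) $g=1$ for all radial kernels;

(c) $g=k^{1/q}$ for polynomial kernels under the rank promise.

This holds for any number of rounds, even if the approximation factor is relaxed to $n$.

For constant $\epsilon$ and this range of parameters, the complexity is therefore $\tilde\Theta(sng+sdk)$ with $g$ as follows.

| Kernel | $g$: bits per point per server |
|---|---|
| Laplace, and Matérn with $\nu\le2$ | $1$ |
| Polynomial of degree $q$, rank at most $k$ | $k^{1/q}$ |
| Polynomial of any degree $q\ge2$ | $\sqrt k$ |
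| Gaussian, and Matérn with $\nu>2$ | $\sqrt k$ |

Our hard two-party instances give the parties disjoint sets of coordinates. So the table also holds for two servers that split the features.

The protocol rests on the following recovery theorem.

**Theorem 4** Let $\phi(x)=x^{\otimes q}$ and $1\le j\le q$, and let $G$ be a random sign matrix with $\tilde O(k^{1/j})$ rows. Fix a $k$-dimensional subspace $L$ of the feature space and a nonzero point $a$ whose entries are multiples of $1/\Delta$ in $[-\Delta,\Delta]$. From $L$, $G$ and $Ga$ one can compute, with high probability, a point $z$ with
$$\|a-z\|\le3\,\eta^{1/j}\|a\|,\qquad\text{where }\ \eta=\operatorname{dist}(\phi(a),L)/\|\phi(a)\|.$$
The decoder runs in polynomial time when $L$ is given by linear combinations of feature vectors.

In particular, any such point with $a^{\otimes q}\in L$ is recovered exactly from $\tilde O(k^{1/q})$ measurements. No smoothness, genericity or incoherence is assumed.

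### 1.2 Overview of Main Techniques

Known sampling methods reduce KPCA to one task. Given a public set $Y$ of $\tilde O(k)$ points, estimate the leverage score of a shared point $a$ relative to $Y$. This score is a squared norm of $\phi(a)$. It would be cheap to estimate if $\phi$ were affine, since the servers could add their sketches.

We therefore expand $\phi$ around a public base point $z$. The expansion consists of an affine part and of tensor powers $y^{\otimes j}$, $j\ge2$, of the offset $y$ of $a$ from $z$. Suppose each power is far from the span of the corresponding powers for $Y$. Then no combination of $Y$ can cancel the nonlinear part, and it suffices to know that part's size. Otherwise some $y^{\otimes j}$ is close to a known subspace, and we use this to move $z$ closer to $a$.

The key step makes this move with about $k^{1/j}$ measurements. Using $m$ measurements we form a very noisy unbiased estimate of $y$, and we contract the subspace with it. Once $m$ heavy directions are set aside, the contraction lowers the tensor order by one and the dimension by a factor of about $m$. After $j-1$ contractions we have a small subspace of $\mathbb R^d$ that is correlated with $y$. The most expensive order is $j=2$, which explains the exponent $1/2$.

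For the lower bound, every smooth nonlinear kernel looks quadratic on a tiny ball. A subspace of dimension $k$ can then hold almost all quadratic features of $\sqrt k$ coordinates, and each point can hide a set disjointness instance of size $\sqrt k$.

### 1.3 Related Work

Kannan et al. [2014] solved linear PCA in the arbitrary partition model, and Boutsidis et al. [2016] reduced the leading term to the optimal $O(sdk)$ words. The closest work on nonlinear features in this model is that of Woodruff and Zhong [2016]. They give additive-error protocols for entrywise functions of $A$ and for a Gaussian kernel expansion, and show that relative error is expensive for several entrywise functions. He et al. [2020] treat split features by sending local eigenvectors of length $n$, with an error that depends on the spectra.

The embeddings of Avron et al. [2014] and Ahle et al. [2020] begin by applying linear maps to the input, so they can be run on shares. For polynomial kernels this gives relative error, but those maps have at least $k$ rows. For the Gaussian kernel their size also grows with the radius of the data.

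Our outer loop is the recursive ridge leverage score sampling of Cohen et al. [2015, 2017], which Musco and Musco [2017] applied to kernels. Our contribution is the estimation of the scores from shares.

Qi and Hughes [2011] proposed using a KPCA model in compressed sensing. Ongie et al. [2017] reached the exponent $1/q$ for matrix completion on varieties by counting degrees of freedom. Random projection theorems for manifolds [Baraniuk and Wakin, 2009] need geometric regularity and do not supply an efficient decoder. We know of no earlier guarantee like Theorem 4.

Several other ideas are borrowed. Repeatedly subtracting a correlated direction is matching pursuit [Mallat and Zhang, 1993]. Reading a random projection modulo 1 is related to universal quantization [Boufounos, 2012]. The lower bounds use symmetrization [Phillips et al., 2012] and the flat limit of kernels [Barthelmé and Usevich, 2021].

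## 2 Review of Techniques

### 2.1 Notations

Let the integer $N$ be a large constant times the maximum of $s,n,d,k,q,\Delta,1/\epsilon$. "With high probability" means with probability $1-N^{-c}$ for a constant $c$ as large as we wish, so union bounds over $N^{O(1)}$ such events are implicit. Tensors carry the Frobenius norm. We set
$$D=q\ \text{ for polynomial kernels},\qquad D=\lceil16\ln(2N)\rceil\ \text{ for radial kernels}.$$

### 2.2 Linear Queries

A *query* to a column $a$ is a public integer vector $v$ with entries of size $N^{O(1)}$. Each server sends the inner product of $v$ with its share, and the coordinator announces the sum. Everyone then knows $\langle v,a\rangle$ exactly, at a cost of $O(s\log N)$ bits. A real vector with entries in $[-1,1]$ can be queried with error at most $N^{-10}$, by rounding it to multiples of $N^{-13}$. Our protocol communicates only through queries.

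For any public $z$, a query also gives $\langle v,a-z\rangle$. We apply the following fact with $y=a-z$.

**Fact 1** Let $g_1,\dots,g_m$ be independent uniform sign vectors. The *$m$-sample estimate* $\tilde y=\frac1m\sum_i\langle g_i,y\rangle g_i$ has mean $y$ and covariance at most $\frac2m\|y\|^2I$. For a suitable $m=O(\zeta^{-2}\log N)$, with high probability $(\frac1m\sum_i\langle g_i,y\rangle^2)^{1/2}=(1\pm\zeta)\|y\|$.

The first claim follows from $\mathbb E\langle g,y\rangle^2\langle g,w\rangle^2\le\|y\|^2\|w\|^2+2\langle y,w\rangle^2$. The second is due to Achlioptas [2003].

### 2.3 Feature Maps at a Base Point

Any two feature maps of a kernel agree up to an isometry of their spans, so we may choose one adapted to a base point $z$. Let $U=\operatorname{span}(z)$ for polynomial kernels and $U=\{0\}$ for radial kernels. The *offset* of $x$ is
$$x^\circ=(I-P_U)(x-z).$$

For a polynomial kernel, put $\alpha(x)=\langle x,z\rangle/\|z\|$, or $\alpha(x)=0$ if $z=0$. The binomial theorem gives the feature map
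$$\phi(x)=\bigoplus_{0\le j\le i\le q}\sqrt{\omega_i\tbinom ij}\;\alpha(x)^{i-j}\,(x^\circ)^{\otimes j}.\tag{1}$$
For a radial kernel, $\phi(x)$ is the function $t\mapsto\phi_t(x)$ with the $L^2(\mu)$ norm, where
$$\phi_t(x)=\bigoplus_{j\ge0}e^{-t\|x^\circ\|^2/2}\sqrt{t^j/j!}\;(x^\circ)^{\otimes j}.\tag{2}$$

In both cases we call a summand indexed by $j$ a *block of order $j$*. It is a scalar multiple of $(x^\circ)^{\otimes j}$. The squared norms of the blocks of $\phi_t(x)$ are the Poisson probabilities with mean $t\|x^\circ\|^2$.

### 2.4 Leverage Score Sampling

Let $C$ be a positive semidefinite operator of finite rank. For an orthogonal projection $P$ of rank at most $k$, let $\operatorname{cost}_C(P)=\operatorname{tr}((I-P)C)$. This is minimized by the projection $P_*$ onto the top eigenvectors. With the convention $0/0=0$, define
$$\lambda(C)=\frac{\operatorname{cost}_C(P_*)}k,\qquad\bar C=C+\lambda(C)I,\qquad\|v\|_C^2=\sup_u\frac{\langle u,v\rangle^2}{\langle u,\bar Cu\rangle}.$$
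The *ridge leverage score* of $v$ is $\tau_C(v)=\min(1,\|v\|_C^2)$. Note that $C\preceq C'$ implies $\bar C\preceq\bar C'$.

Taking $u=(I-P_*)v$ shows that, when $\|v\|_C$ is finite,
$$\|(I-P_*)v\|^2\le2k\lambda(C)\,\|v\|_C^2.\tag{3}$$
If $C=\sum_{b\in Y}w_b\,\phi(b)\phi(b)^\top$, the usual ridge regression identity reads
$$\|v\|_C^2=\min_c\Big\{\sum_b\frac{c_b^2}{w_b}+\frac1{\lambda(C)}\Big\|v-\sum_bc_b\phi(b)\Big\|^2\Big\}.\tag{4}$$

The next two facts are versions of results of Cohen et al. [2015, 2017]. We include short proofs of the forms we use.

**Fact 2** Let $C=\sum_iv_iv_i^\top$, with at most $n$ terms. Keep each term independently with probability $p_i\ge\min(1,c\,\epsilon^{-2}\tau_C(v_i)\log N)$ for a large constant $c$, give it weight $1/p_i$, and call the sum $C'$. With high probability, $\operatorname{cost}_{C'}(P)=(1\pm\epsilon)\operatorname{cost}_C(P)$ for all $P$, and $(1-2\epsilon)\bar C\preceq\bar C'\preceq(1+2\epsilon)\bar C$.

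**Proof** Let $E=C'-C$ and $\lambda=\lambda(C)$. The matrix Bernstein inequality [Tropp, 2012], applied in the span of the $v_i$, gives $\pm E\preceq\frac\epsilon5\bar C$. The scalar inequality and (3) give $|\operatorname{tr}((I-P_*)E)|\le\frac\epsilon5k\lambda$.

Let $F$ project onto the sum of the ranges of $P$ and $P_*$, and write
$$I-P=(I-P_*)+(F-P)-(F-P_*).$$
Each of the last two projections has rank at most $k$, and its trace against $\bar C$ is at most $\operatorname{cost}_C(P)+k\lambda\le2\operatorname{cost}_C(P)$. This proves the first claim. It implies $\lambda(C')=(1\pm\epsilon)\lambda$, and the second claim follows. ∎

**Fact 3** Let $S'$ contain each element of a finite set $S$ independently with probability $1/2$, and let $C=\sum_{i\in S'}v_iv_i^\top$. Then $\mathbb E\sum_{i\in S}\tau_C(v_i)\le10k$.

**Proof** The terms with $i\in S'$ sum to $\sum_j\lambda_j/(\lambda_j+\lambda(C))\le2k$, where the $\lambda_j$ are the eigenvalues of $C$.

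We claim that $\tau_C(v)\le4\tau_{C'}(v)$ for $C'=C+vv^\top$. If $x=\|v\|_C^2$ is finite, then $vv^\top\preceq x\bar C$, and (3) gives $\lambda(C')\le(1+2x)\lambda(C)$. Hence $\bar C'\preceq(1+3x)\bar C$ and $\|v\|_{C'}^2\ge x/(1+3x)$. If $x=\infty$, then $C$ has rank at most $k$ and $v$ has a component $u\ne0$ orthogonal to its range. Then $\lambda(C')\le\|u\|^2$, and testing with $u$ gives $\|v\|_{C'}^2\ge1/2$. This proves the claim.

The law of $S'\cup\{i\}$ given $i\notin S'$ is the law of $S'$ given $i\in S'$. So the terms with $i\notin S'$ have expected sum at most $8k$. ∎

## 3 Algorithm

Algorithm 1 builds a weighted sample of the data by repeated halving. Its only nonstandard part is the call to Score.

**Algorithm 1** KPCA on shares

1. Let $S_0=[n]$ and $T=\lceil\log_2(100n)\rceil$. Form $S_{l+1}$ by keeping each element of $S_l$ with probability $1/2$. Set $Y_T=\emptyset$.
2. For $l=T-1,\dots,0$, with $\epsilon_l=1/4$ for $l>0$ and $\epsilon_0=\epsilon/4$:
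   - compute $\tilde\tau_i=\mathrm{Score}(a_i,Y_{l+1})$ for all $i\in S_l$ in parallel;
   - put $a_i$ into $Y_l$ with probability $p_i=\min(1,c\,\epsilon_l^{-2}\tilde\tau_i\log N)$ and weight $1/p_i$;
   - make each point of $Y_l$ public using $d$ queries.
3. Output the top-$k$ eigenspace of the weighted covariance of $\phi(Y_0)$.

Now fix a shared point $a$ and a public weighted set $Y$ of at most $r$ points, $r\ge1$. Let $C$ be the weighted covariance of $\phi(Y)$. For a base point $z$, put
$$W_j=\operatorname{span}\{(b^\circ)^{\otimes j}:b\in Y\}.$$
This subspace depends on $z$ and has dimension at most $r$.

**Definition 5** The base point $z$ is *$j$-stable* if
$$\|a^\circ\|^2>\tfrac34\|a-z\|^2\qquad\text{and}\qquad\operatorname{dist}\big((a^\circ)^{\otimes j},W_j\big)>\tfrac12\|a^\circ\|^j.$$

Algorithm 2 improves a base point that is not stable. It views a tensor of order $i$ as a $d\times d^{i-1}$ matrix.

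**Algorithm 2** Improve$(z,j)$

1. Let $\beta=\lceil r^{1/j}\rceil$, $m=1024j^2\beta$ and $Z_j=W_j$.
2. For $i=j,\dots,2$:
   - let $R=\sum MM^\top$, where $M$ ranges over an orthonormal basis of $Z_i$;
   - let $H_i$ be the span of the top $\min(m,d)$ eigenvectors of $R$, and let $\Pi=I-P_{H_i}$;
   - form a fresh $m$-sample estimate $\tilde y$ of $a-z$;
   - let $Z_{i-1}$ be the span of the top $\beta^{i-1}$ left singular vectors of the map $M\mapsto M^\top\Pi(I-P_U)\tilde y$ on $Z_i$, or the range of this map if that is smaller.
3. Let $V=U+Z_1+H_2+\dots+H_j$. Form a fresh $64j^2m$-sample estimate $\tilde y$ and return $z+P_V\tilde y$.

Each $Z_i$ lies in the span of the tensors $(b^\circ)^{\otimes i}$. So every step can be carried out with Gram matrices, and no tensor is written down.

Algorithm 3 repeats this until the base point is stable for every order in a set $J$. The default is $J=\{2,\dots,D\}$. For Theorem 2(b) we take $J=\emptyset$, and for Theorem 2(c) we take $J=\{q\}$.

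**Algorithm 3** Locate$(a,Y)$

1. For a radial kernel with $Y\ne\emptyset$, use Fact 1 to choose $z\in Y$ with $\|a-z\|\le2\operatorname{dist}(a,Y)$. Otherwise set $z=0$.
2. Repeat at most $O(D\log N)$ times:
   - For each $j\in J$, call Improve$(z,j)$ $\Theta(\log N)$ times. Round the outputs to multiples of $N^{-5}$ and call them candidates.
   - With fresh signs, estimate the distances from $a$ to $z$ and to all candidates within a factor $1\pm1/(100D)$.
   - If the estimate for $z$ is below $1/(4\Delta)$, round $z$ to multiples of $1/\Delta$ and return it as the exact point $a$.
   - Otherwise, if some candidate's estimate is at most $1-1/(20D)$ times that of $z$, move $z$ to that candidate. If there is none, return the base point $z$.

At the returned base point we approximate $\phi(a)$ by $\Lambda(a^\circ)$, where $\Lambda$ is a public affine map. Let $\rho=\|a^\circ\|$, and let $\tilde\rho$ be an estimate of $\rho$. A function $\psi(\rho)$ measures the part left out.

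- For a polynomial kernel, $\Lambda$ consists of the blocks of order $0$ and $1$ in (1), with $\alpha=\alpha(a)$ held fixed. We set $\psi(\rho)=\sum_{2\le j\le i\le q}\omega_i\binom ij\alpha^{2(i-j)}\rho^{2j}$.
- For a radial kernel, $\Lambda(y)$ equals $1\oplus\sqrt t\,y$ for $t\le\tilde\rho^{-2}$, and $0$ for larger $t$. We set $\psi(\rho)=\int\min(1,t\rho^2)^2\,d\mu(t)$.

**Algorithm 4** Score$(a,Y)$

1. Run Locate. If it returns $a$, output $\tau_C(\phi(a))+1/n$. Otherwise, if $\lambda(C)=0$, output $1$.
2. For a polynomial kernel, find $\alpha(a)$ with one query. For either class, $a^\circ$ is now $a$ minus a public vector. Compute $\tilde\rho=(1\pm1/(20D))\rho$ by Fact 1.
3. Write $\|\Lambda(y)\|_C^2=\|Fy+f\|^2$ for a public matrix $F$ and vector $f$. For $\Theta(\log N)$ standard Gaussian vectors $g$, find the distance from $\langle g,Fa^\circ+f\rangle$ to the nearest integer, up to error $N^{-9}$. Let $\hat\sigma$ be the median.
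4. Output $c\,\big(\hat\sigma^2+\min(1,\psi(\tilde\rho)/\lambda(C))+1/n\big)$ for a large constant $c$.

The entries of $F$ can be exponentially large. Working modulo 1 in step 3 keeps the messages short.

## 4 Analysis

### 4.1 Improving a Base Point

**Lemma 6** Suppose $z\ne a$ is not $j$-stable. With probability at least $1/4$, the output $z'$ of Improve$(z,j)$ satisfies $\|a-z'\|\le(1-\frac1{11j})\|a-z\|$.

**Proof** Let $y=a-z$. We first show that, with probability at least $1/2$,
$$\operatorname{dist}(y,V)^2\le\Big(1-\frac1{4j}\Big)\|y\|^2.\tag{5}$$
Since $U\subseteq V$, we have $\operatorname{dist}(y,V)=\operatorname{dist}(a^\circ,V)$. So (5) holds if $\|a^\circ\|^2\le\frac34\|y\|^2$. Otherwise put $x=a^\circ/\|a^\circ\|$ and $\delta_i=\operatorname{dist}(x^{\otimes i},Z_i)$. By hypothesis $\delta_j\le1/2$.

Consider iteration $i$, conditioned on the earlier ones. By Fact 1,
$$(I-P_U)\tilde y/\|a^\circ\|=x+\xi,\qquad\mathbb E\xi=0,\qquad\mathbb E\xi\xi^\top\preceq\tfrac3mI.$$
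Let $\mathcal T(M)=M^\top\Pi(x+\xi)$ for $M\in Z_i$. This is a multiple of the map that defines $Z_{i-1}$. We have $\operatorname{tr}R=\dim Z_i\le\beta^i$, and hence $\|\Pi R\Pi\|_2\le\beta^i/m$. Therefore
$$\mathbb E\|\mathcal T\|_F^2=x^\top\Pi R\Pi x+\mathbb E\,\xi^\top\Pi R\Pi\xi\le4\beta^i/m.$$
The singular values of $\mathcal T$ beyond the first $\beta^{i-1}$ are at most $\sigma_i=\|\mathcal T\|_F/\beta^{(i-1)/2}$, and $\mathbb E\sigma_i\le2\sqrt{\beta/m}$.

Let $M$ be the projection of $x^{\otimes i}$ onto $Z_i$, and write $M=x^{\otimes i}-E$. Then $\|M\|\le1$ and $\|E\|=\delta_i$. So $\mathcal T(M)$ is within $\sigma_i$ of $Z_{i-1}$, and
$$\mathcal T(M)=\|\Pi x\|^2\,x^{\otimes(i-1)}-E^\top\Pi x+M^\top\Pi\xi.$$
Also $1-\|\Pi x\|^2=\|P_{H_i}x\|^2\le\|P_Vx\|^2$. The triangle inequality now gives
$$\delta_{i-1}\le\delta_i+\|P_Vx\|^2+e_i,\qquad e_i=\sigma_i+\|M^\top\Pi\xi\|,$$
where $\mathbb Ee_i\le2\sqrt{\beta/m}+\sqrt{3/m}\le1/(8j)$.

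Since $Z_1\subseteq V$, we have $\delta_1\ge\delta_1^2\ge1-\|P_Vx\|^2$. Summing over $i$ yields
$$j\,\|P_Vx\|^2\ge1-\delta_j-\sum_ie_i.$$
By Markov's inequality, $\sum_ie_i\le1/4$ with probability at least $1/2$. In that case $\|P_Vx\|^2\ge1/(4j)$, which proves (5).

Finally, $\dim V\le jm$. The estimate in step 3 therefore satisfies $\mathbb E\|P_V(\tilde y-y)\|^2\le\|y\|^2/(32j)$. With conditional probability at least $1/2$,
$$\|a-z'\|^2=\operatorname{dist}(y,V)^2+\|P_V(\tilde y-y)\|^2\le\Big(1-\frac3{16j}\Big)\|y\|^2.$$
Taking square roots proves the lemma. ∎

### 4.2 Locating a Point: Proof of Theorem 4

**Lemma 7** With high probability, Locate either returns $a$ or returns a base point $z$ such that:

- $z$ is $j$-stable for all $j\in J$;
- $\|a-z\|\ge1/(5\Delta)$;
- for radial kernels, $\|a-z\|\le2\operatorname{dist}(a,Y)$.

It uses $\tilde O(r^{1/\min J})$ queries, or $\tilde O(1)$ if $J=\emptyset$. They are independent sign vectors and can all be asked in advance.

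**Proof** With high probability all distance estimates are accurate. If the estimate for $z$ is below $1/(4\Delta)$, then $\|a-z\|<1/(2\Delta)$ and rounding recovers $a$. Otherwise $\|a-z\|\ge1/(5\Delta)$, so rounding moves a candidate by at most $N^{-4}\le\|a-z\|/(132D)$.

The ratio of two estimates is within a factor $1+3/(100D)$ of the true ratio. Hence every move multiplies $\|a-z\|$ by at most $1-1/(50D)$. The initial distance is at most $2N^3$, so the loop returns within $O(D\log N)$ iterations. The distance never increases, which gives the third property.

Suppose $z$ is not $j$-stable for some $j\in J$. By Lemma 6, with high probability some rounded candidate is within $(1-\frac1{12D})\|a-z\|$ of $a$. That candidate passes the test, so this base point is not returned.

Each call to Improve uses $O(j^4\lceil r^{1/j}\rceil)$ sign queries, which gives the count. ∎

**Proof of Theorem 4** Lemmas 6 and 7 use nothing about $W_j$ except that it is public and has dimension at most $r$. Run Locate with $r=k$ and $J=\{j,\dots,q\}$, taking $W_i$ to be the projection of $L$ onto the block of order $i$ in (1). The rows of $G$ are its queries.

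If Locate returns $a$, we are done. Otherwise put $p=\|a^\circ\|^2/\|a\|^2$. By stability, each block of order $i\ge j$ contributes at least a quarter of its squared norm to $\operatorname{dist}(\phi(a),L)^2$. So
$$\eta^2\ge\frac14\sum_{i\ge j}\binom qip^i(1-p)^{q-i}\ge\frac{p^j}4.$$
Thus $\|a-z\|\le\frac2{\sqrt3}\|a^\circ\|\le\frac2{\sqrt3}(2\eta)^{1/j}\|a\|\le3\eta^{1/j}\|a\|$. ∎

For fixed $q$ and $j\ge2$, this error cannot be improved by more than a constant factor with fewer than $\tilde\Omega(k^{1/(j-1)})$ measurements. Take a coordinate vector $e_0$ as base point, and let $L$ consist of the blocks of order below $j$ on $m=\Theta(k^{1/(j-1)})$ other coordinates. For $\Delta\ge m$, all points $e_0+y$ with $y\in\{\pm1/\Delta\}^m$ have $\eta=O(\|y\|^j)$. Recovering them to within $\|y\|/10$ takes $\Omega(m)$ bits.

### 4.3 Approximate Leverage Scores

The next lemma says that the error of the affine approximation is no larger than an error already present in the score.

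**Lemma 8** Let $z$ be a base point as in Lemma 7, with $J=\{2,\dots,D\}$, and let $\tilde\rho=(1\pm1/(20D))\rho$. Then $\psi(\rho)>0$ and $\psi(\tilde\rho)=\Theta(\psi(\rho))$. For an absolute constant $\Gamma$:

(i) $\|\phi(a)-\Lambda(a^\circ)\|^2\le8\psi(\rho)$;

(ii) $\|\phi(a)-\sum_{b\in Y}c_b\phi(b)\|^2\ge\psi(\rho)/\Gamma$ whenever $\|c\|_1\le n$.

For a Matérn kernel with $\nu\le2$, the same holds with $J=\emptyset$ and $\Gamma=O(\log^3N)$.

**Proof** Lemma 7 gives $\rho>0$, so $\psi(\rho)>0$. Multiplying $\rho$ by $x\ge1$ multiplies $\psi$ by between $1$ and $x^{2D}$, so $\psi(\tilde\rho)=\Theta(\psi(\rho))$.

Every block of order $j$ of $\sum_bc_b\phi(b)$ lies in $W_j$. So for $j\in J$, each block of order $j$ of the difference in (ii) has at least half the norm of the corresponding block of $\phi(a)$.

For a polynomial kernel, $\psi(\rho)$ is exactly the squared norm of the blocks of order at least 2. Both claims follow, with $\Gamma=4$.

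For a radial kernel, fix $t$, put $u=t\rho^2$, and let $X$ be Poisson with mean $u$. If $t\le\tilde\rho^{-2}$, then $u\le2$ and the squared error in (i) at $t$ is
$$(1-e^{-u/2})^2(1+u)+\Pr[X\ge2]\le2u^2\le8\min(1,u)^2.$$
For larger $t$, the squared error is $1$ and $u\ge0.9$. Integrating over $t$ proves (i).

For (ii), suppose first that $u\le D/2$. The squared error at $t$ is at least $\frac14\Pr[2\le X\le D]$. For $u\le4$ this probability is at least $e^{-4}u^2/2$. For $4\le u\le D/2$ it is at least $1-5e^{-4}-1/2$, by Markov's inequality.

Suppose now that $u>D/2$. Every $b\in Y$ has $\|a-b\|\ge\rho/2$, so
$$\langle\phi_t(a),\phi_t(b)\rangle\le e^{-u/8}\le\frac1{2n}.$$
Taking the inner product with the unit vector $\phi_t(a)$ shows that the error at $t$ is at least $1/2$. In every case the squared error is $\Omega(\min(1,u)^2)$, and integrating proves (ii).

The case $u>D/2$ did not use stability. A Matérn kernel has $\mu(t>x)=\Theta(\min(1,x^{-\nu}))$. For $\nu\le2$, this case alone therefore contributes
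$$\tfrac14\,\mu\big(t>D/(2\rho^2)\big)=\Omega\big(D^{-2}\min(1,\rho^{2\nu})\big).$$
On the other hand, since $\nu\le2$ and $\rho\ge1/(5\Delta)$,
$$\psi(\rho)=\int_0^{\rho^{-2}}2x\rho^4\,\mu(t>x)\,dx=O\big(\min(1,\rho^{2\nu})\log N\big).$$
This proves the last statement. ∎

**Lemma 9** Suppose $Y$ has at most $n$ points, each of weight at most $n$, and let $\tau=\tau_C(\phi(a))$. With high probability, Score outputs $\tilde\tau$ with
$$\max(\tau,1/n)\le\tilde\tau\le O(\Gamma)\,(\tau+1/n).$$
It uses $O(1)$ rounds, and $\tilde O(1)$ queries beyond those of Locate. For a polynomial kernel with $\lambda(C)=0$, this also holds with $J=\{q\}$.

**Proof** If Locate returns $a$, there is nothing to prove. Otherwise write $\lambda=\lambda(C)$. If $\tau<1$, the minimizer in (4) satisfies $\|c\|_1^2\le(\sum_bw_b)(\sum_bc_b^2/w_b)\le n^2$. Lemma 8(ii) then gives
$$\psi(\rho)\le\Gamma\lambda\tau.\tag{6}$$
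So $\lambda=0$ forces $\tau=1$, and the output $1$ is correct. With $J=\{q\}$ we reach the same conclusion, because $q$-stability puts $\phi(a)$ outside the span of $\phi(Y)$.

Now let $\lambda>0$ and $\sigma=\|\Lambda(a^\circ)\|_C$. Since $\|v\|_C^2\le\|v\|^2/\lambda$, Lemma 8(i) gives $|\sigma-\|\phi(a)\|_C|\le\sqrt{8\psi(\rho)/\lambda}$. Hence
$$\frac\tau{16}\le\min(1,\sigma^2)+\min\big(1,\psi(\rho)/\lambda\big)\le O(\Gamma)\,\tau.$$
The upper bound is trivial if $\tau=1$, and follows from (6) otherwise.

It remains to show that $\hat\sigma=\Theta(\min(1,\sigma))\pm N^{-9}$. The variable $X=\langle g,Fa^\circ+f\rangle$ is normal with mean $0$ and variance $\sigma^2$. The case $\sigma=0$ is clear. Otherwise its density modulo 1 is at most $1+1/(\sqrt{2\pi}\,\sigma)$. So with probability at least $0.85$, its distance to the nearest integer lies between $\frac1{40}\min(1,\sigma)$ and $2\min(1,\sigma)$. The median lies in this range with high probability.

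Finally, $X$ is a public number plus $\langle v,\Delta a\rangle$ for a public vector $v$. As $\Delta a$ is an integer vector, replacing the entries of $v$ by their fractional parts does not change $X$ modulo 1. One query then gives $X$ modulo 1 to within $N^{-9}$. ∎

### 4.4 Computing the Subspace: Proof of Theorem 2

Let $C_l=\sum_{i\in S_l}\phi(a_i)\phi(a_i)^\top$, and let $C'_l$ be the weighted covariance of $\phi(Y_l)$. By Fact 3 and Markov's inequality, with probability at least $0.98$ we have $S_T=\emptyset$ and
$$\sum_{l<T}\sum_{i\in S_l}\tau_{C_{l+1}}(\phi(a_i))\le1000kT.$$
Fix such sets. We show by downward induction that, with high probability, $\frac12\bar C_l\preceq\bar C'_l\preceq2\bar C_l$. This is trivial for $l=T$.

All sampling probabilities are at least $1/n$, so Lemma 9 applies to $Y_{l+1}$. Since $\bar C'_{l+1}\preceq2\bar C_{l+1}\preceq2\bar C_l$, we get $\tilde\tau_i\ge\frac12\tau_{C_l}(\phi(a_i))$. Fact 2 completes the induction step. At $l=0$ it also shows that the squared error of the output is at most $\frac{1+\epsilon/4}{1-\epsilon/4}\le(1+\epsilon)^2$ times the optimum.

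Since $\bar C'_{l+1}\succeq\frac12\bar C_{l+1}$, the scores $\tilde\tau_i$ at each level sum to $\tilde O(k)$. By a Chernoff bound, $|Y_l|=\tilde O(k)$ for $l>0$ and $|Y_0|=\tilde O(k/\epsilon^2)$. Each of the at most $nT$ calls to Score thus has $r=\tilde O(k)$ and uses $\tilde O(\sqrt k)$ queries. Publishing the samples takes $\tilde O(dk/\epsilon^2)$ queries. Each level takes $O(1)$ rounds, and the protocol aborts if it exceeds these budgets. This proves the main bound.

For (b), the choice $J=\emptyset$ reduces the cost of Score to $\tilde O(1)$ queries. For (c), every sample has $\lambda=0$, and the choice $J=\{q\}$ reduces it to $\tilde O(k^{1/q})$.

For (a), do not publish $Y_0$. Use the last scores to draw a second sample $Y$ with probabilities $\min(1,c\,\epsilon^{-1}\tilde\tau_i\log N)$, and publish its $\tilde O(k/\epsilon)$ points. Let $C_Y$ be its weighted covariance, let $P_Y$ project onto the span of $\phi(Y)$, and put $\lambda=\lambda(C_0)$.

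Since $C_0+\frac\epsilon4\lambda I\succeq\frac\epsilon4\bar C_0$, matrix Bernstein gives $C_0\preceq2C_Y+\frac\epsilon4\lambda I$ with high probability. Hence $\|(I-P_Y)\phi(A)\|_2^2\le\epsilon\lambda/4$, and
$$\|\phi(A)-P_Y[\phi(A)]_k\|_F^2=k\lambda+\|(I-P_Y)[\phi(A)]_k\|_F^2\le(1+\epsilon/4)k\lambda.$$

Output the best subspace for the weighted set $Y_0$ inside the span of $\phi(Y)$. By Fact 2, its squared error is at most $\frac{(1+\epsilon/4)^2}{1-\epsilon/4}\le(1+\epsilon)^2$ times the optimum. Computing it needs only $\langle a,b\rangle$ for $a\in Y_0$ and $b\in Y$, which takes $\tilde O(k^2/\epsilon^3)$ queries. ∎

## 5 Lower Bounds

Throughout this section the parameters are as in Theorem 3, and constants may depend on the kernel.

### 5.1 Reduction to Two Parties

**Lemma 10** Suppose $s$ servers can solve the problem with $B$ bits. Let Alice and Bob hold matrices $X$ and $X'$ whose entries are multiples of $1/\Delta$ in $[-k,k]$. Then with $O(B/s)$ bits, Bob can find a solution for $A=X+X'$ with probability at least $0.88$.

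**Proof** Using public coins, choose a uniform $I\in[s]$ and matrices $R_1,\dots,R_s$ whose entries are independent uniform multiples of $1/\Delta$ in $[-\Delta/4,\Delta/4]$. With indices modulo $s$, give server $i$ the share $R_i-R_{i+1}$. Add $X$ to share $I$ and $X'$ to share $I+1$. Alice simulates server $I$, and Bob simulates everyone else. They abort after $100B/s$ bits.

Compare this with the experiment that adds all of $A$ to share 1. There the shares are independent of $I$, so link $I$ exceeds the budget with probability at most $0.01$. For each $I$, one experiment turns into the other by shifting the $R_i$ by fixed matrices with entries $O(k)$. Their total variation distance is therefore $O(sndk/\Delta)\le0.01$. So the simulation aborts with probability at most $0.02$. ∎

**Fact 4** [Kalyanasundaram and Schnitger, 1992; Razborov, 1992] Suppose Alice and Bob hold subsets of $[M]$ with at most one common element. Deciding whether they intersect, with error at most $1/3$, takes at least $c_0M$ bits for a constant $c_0>0$.

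We use this in the following form. Split the universe into $R\ge R_0=\lceil6/c_0\rceil$ equal *groups*, each of size at least $R$. Suppose that, whenever the sets intersect, Bob names the group of the common element with probability at least $0.88$. Then the protocol uses $\Omega(M)$ bits, because the named group can be checked with $3M/R\le c_0M/2$ more bits.

### 5.2 Smooth Kernels: Proof of Theorem 3(a)

We may assume $\gamma\le1$, and we set $\gamma=1$ for polynomial kernels. Let $m=\lceil2\sqrt k\rceil$ and $\theta=1/\Delta$, and let $e_0,\dots,e_m$ be coordinate vectors. Use the base point $e_0$. For $T\subseteq[m]$, write
$$x_T=e_0+\theta\sum_{i\in T}e_i,\qquad\phi_T=\phi(x_T).$$

**Lemma 11** For every $T\subseteq[m]$ of size $w$,
$$\Big\|\phi_T-\sum_{S\subseteq T,\,|S|=2}\phi_S+(w-2)\sum_{i\in T}\phi_{\{i\}}-\frac{(w-1)(w-2)}2\,\phi_\emptyset\Big\|\le m^{O(1)}\theta^{2+\gamma}.\tag{7}$$
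For all coefficients $c_S$,
$$\Big\|\sum_{|S|\le2}c_S\phi_S\Big\|=\Omega(\theta^2/m^2)\,\max_S|c_S|.\tag{8}$$

**Proof** There is a vector-valued quadratic polynomial $Q$ with $\|\phi(e_0+y)-Q(y)\|=O(\|y\|^{2+\gamma})$ for $y\perp e_0$ and $\|y\|\le1$. For a polynomial kernel, keep the blocks of order at most 2. For a radial kernel, take
$$Q_t(y)=\big(1-t\|y\|^2/2\big)\oplus\sqrt t\,y\oplus t\,y^{\otimes2}/\sqrt2.$$
With $u=t\|y\|^2$, the squared error at $t$ is $O(\min(u^3,u^2))=O(u^{2+\gamma})$, which is integrable by hypothesis.

On $0/1$ vectors, the combination in (7) vanishes on each of the functions $1$, $y_i$ and $y_iy_{i'}$. It therefore annihilates $Q$, and (7) follows.

For $|S|\le2$, let $f_S$ be the unit vector $\bigotimes_{i\in S}e_i$, placed in a block of order $|S|$. In (1) use the block with $i=q$, and in (2) use that block at every $t$. For $|T|\le2$, the inner product $\langle f_S,\phi_T\rangle$ is $\Theta(\theta^{|S|})$ if $S\subseteq T$, and $0$ otherwise.

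Let $v$ be the sum in (8), and solve this triangular system for the $c_S$. The coefficients of pairs are $O(\|v\|/\theta^2)$, those of singletons are $O(m\|v\|/\theta^2)$, and that of $\emptyset$ is $O(m^2\|v\|/\theta^2)$. ∎

Let $R=\lfloor\sqrt k/2\rfloor$, and call the pairs $\{i,R+i\}$, $i\in[R]$, the *targets*. Choose exactly $k-1$ subsets of $[m]$ of size at most 2 as *anchors*. They include no target, and they include all $2R^2+1$ other such subsets of $[2R]$. The points $x_S$ of the anchors are public columns of $A$.

There remain $n'=n-k+1$ columns. Take the universe $[n']\times[R]$, with groups $[n']\times\{i\}$. Column $h$ is $x_{T_h}$, where $T_h$ contains $i$ if Alice holds $(h,i)$, and contains $R+i$ if Bob holds $(h,i)$. Each party can form its own share.

Suppose the sets meet in the single element $(h^*,i^*)$. Then $T_{h^*}$ contains target $i^*$ and no other, and no other $T_h$ contains a target. By (7), every column of $\phi(A)$ is within $m^{O(1)}\theta^{2+\gamma}$ of the $k$-dimensional span of the anchors and target $i^*$.

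So an $n$-approximate subspace $L$ is within $n^{O(1)}\theta^{2+\gamma}$ of every column. Apply (7) to $T_{h^*}$, where the target appears with coefficient $-1$. It follows that $L$ is within some $\zeta=n^{O(1)}\theta^{2+\gamma}$ of target $i^*$ and of every anchor.

No second target is within $\zeta$ of $L$. Otherwise $k+1$ of the vectors $\phi_S$ would be within $\zeta$ of a subspace of dimension at most $k$. Some combination of them with $\max|c_S|=1$ would then have norm at most $(k+1)\zeta$. This contradicts (8), because $\theta^\gamma\le n^{-c\gamma}$ and $c$ is large.

Bob therefore finds $i^*$ as the target closest to $L$. By Fact 4 and Lemma 10, $B/s=\Omega(n'R)=\Omega(n\sqrt k)$. The term $sdk$ is proved below. ∎

### 5.3 The Remaining Bounds

In the following instances, the relevant inputs have $\phi(A)$ of rank exactly $k$. For any approximation factor, $L$ must then be its column span. Unused columns repeat an existing one. For a radial kernel, distinct points have linearly independent feature vectors, since this holds for Gaussian kernels.

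*Part (b).* Use $R=R_0$ groups and one column per element of a universe of size $\Theta(n)$. An element of group $i$ gives the point $(i,u,v,0,\dots,0)$, where $u$ and $v$ are the two membership bits. Add $k-1$ distinct public points of this form, with first coordinate in $[k]$ and $uv=0$, including all those with first coordinate in $[R]$.

If the sets meet in group $i^*$, then $L$ contains $\phi(i,1,1,0,\dots,0)$ only for $i=i^*$. Hence $B=\Omega(sn)$.

*Part (c).* Let $R$ be the largest integer with $(2R+1)^q\le k-1$, and encode the sets by the columns $x_{T_h}$ as in Section 5.2. The vectors $\phi_T$ with $T\subseteq[2R]$ span at most $(2R+1)^q$ dimensions. As public columns, take points whose features form a basis for the span of those $\phi_T$ for which $T$ contains no target.

Extend these to exactly $k-1$ independent features with points $e_b+e_{b'}$ on $m$ fresh coordinates. Independence holds because the monomial $x_bx_{b'}^{q-1}$ is nonzero on only one of the chosen points.

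Each monomial $x_0^{q-2}x_ix_{R+i}$ is a linear functional on the feature space. If the sets meet in group $i^*$, then the rank is $k$, and $i=i^*$ is the only index whose functional does not vanish on $L$. Hence $B=\Omega(snk^{1/q})$.

*The term $sdk$.* Fix $k$ distinct vectors $p_i=e_b+e_{b'}\in\mathbb R^m$ with $b\ne b'$. Alice holds uniform $y_1,\dots,y_k\in\{0,1\}^{d-m}$, and the data points are $(p_i,y_i)$.

For a radial kernel, these are the only points whose features lie in $L$. For a polynomial kernel, the tensors $p_i^{\otimes q}$ are independent. So $\phi(p_i,y_i)$ is the only element of $L$ whose degree-$q$ part restricts to $p_i^{\otimes q}$ on the first $m$ coordinates, and it determines $y_i$.

In both cases Bob learns $k(d-m)=\Omega(dk)$ random bits with probability at least $0.88$. By Lemma 10, $B=\Omega(sdk)$. This completes the proof of Theorem 3. ∎

## 6 Conclusion

When data points are shared among servers, relative-error KPCA costs $\tilde\Theta(\sqrt k)$ bits per point per server for polynomial and Gaussian kernels, and no radial kernel costs more. The exponent comes from the quadratic term of the feature map. The affine term can be sketched directly, and higher-order terms constrain a point so strongly that fewer measurements locate it.

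Three questions remain open: the optimal dependence on $\epsilon$, the exact cost for radial kernels that are neither Matérn nor covered by the moment condition, and whether the factor $s$ is necessary when more than two servers hold disjoint features.
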